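\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[top=1.25in, left=1.2in, right=1.2in, bottom=1.5in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dF}{\dim_{\mathrm F}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}

\title{On the Fourier Dimension of the Exceptional Frequencies in the\\ Law of Large Numbers for Discrete Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For identically distributed random variables with finite $p$th moment, $1<p<2$, and arbitrary dependence, the discrete Fourier transform obeys the Marcinkiewicz--Zygmund and Baum--Katz laws at Lebesgue almost every frequency. We ask how much Fourier decay a measure needs in order to take the place of Lebesgue measure. Fourier dimension greater than $2(p-1)$ is enough, and for $p=4/3,6/5,8/7,\dots$ we construct a measure of Fourier dimension $2(p-1)$ for which these laws can fail at almost every frequency. The threshold jumps at each of these exponents, for instance from $1/2$ to $2/3$ at $p=4/3$. At the same exponents the weak law, with the frequency drawn from the measure, has the strictly smaller threshold $2(p-1)/p$. For the remaining $p$ we show that the threshold of the strong laws is less than one, and give upper and lower bounds that we do not know to coincide.
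\end{abstract}

\section{Introduction and Results}

The Marcinkiewicz--Zygmund strong law, and its refinement by Baum and Katz (1965), require some control of the dependence between the summands. This requirement disappears when the summands are rotated. Let $(X_n)_{n\geq1}$ be real random variables on $(\Omega,\mathcal F,P)$, identify $[-\pi,\pi)$ with the circle, and put
\begin{equation}\label{dft}
S_n(t)=\sum_{k=1}^n e^{ikt}X_k .
\end{equation}
From Carleson's theorem and the associated maximal inequality, Zhang (2016) obtained the following.

\begin{proposition}[Zhang]\label{zhang}
Let $1<p<2$ and $1\le r\le p$, and let the $X_n$ be identically distributed with $E|X_1|^p<\infty$. Then, for Lebesgue almost every $t$,
\begin{equation}\label{BK}
\sum_{n=1}^\infty n^{p/r-2}P\Big(\max_{1\le k\le n}|S_k(t)|>\epsilon n^{1/r}\Big)<\infty\quad\text{for all }\epsilon>0,
\end{equation}
and
\begin{equation}\label{MZ}
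n^{-1/p}S_n(t)\to0\quad P\text{-a.s.}
\end{equation}
\end{proposition}

For stationary square integrable sequences, under further assumptions, Peligrad and Wu (2010) proved a central limit theorem and Cuny, Merlev\`ede and Peligrad (2013) a law of the iterated logarithm, again outside a Lebesgue null set of frequencies.

This note is about how far the words ``Lebesgue almost every'' in Proposition \ref{zhang} can be improved. Call a probability measure $\mu$ on the circle \emph{good for $p$} if the proposition remains true, for every such sequence and every $r\in[1,p]$, with ``$\mu$-almost every $t$''. We measure the regularity of $\mu$ by its Fourier dimension
$$\dF\mu=\sup\Big\{\beta\in[0,1]:\ \sup_{n\ne0}|n|^{\beta/2}|\widehat\mu(n)|<\infty\Big\},\qquad \widehat\mu(n)=\int e^{int}\,d\mu(t).$$
We write $p'=p/(p-1)$, and $m(p)\ge1$ for the integer with
$$2m(p)<p'\le 2m(p)+2 .$$
Our first theorem extends Proposition \ref{zhang} to singular measures.

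\begin{theorem}\label{positive}
Let $1<p<2$.

(a) If $\dF\mu>2(p-1)$, then $\mu$ is good for $p$.

(b) There is a number $\beta_0(p)<1/m(p)$ such that every $\mu$ with $\dF\mu>\beta_0(p)$ is good for $p$.
\end{theorem}

The next theorem limits any such extension.

\begin{theorem}\label{negative}
Let $1<p<2$. There is a probability measure $\mu$ with
$$\dF\mu\ge\frac{4}{p'+2m(p)}$$
and the following property. For each $r\in[1,p]$ there is a sequence of symmetric identically distributed random variables with finite $p$th moment such that, for $\mu$-almost every $t$, the series in \eqref{BK} diverges for all $\epsilon>0$. The sequence constructed for $r=p$ also satisfies, for $\mu$-almost every $t$,
$$\limsup_{n\to\infty}n^{-1/p}|S_n(t)|=\infty\quad P\text{-a.s.}$$
\end{theorem}

The two theorems meet when $p'$ is an even integer. Let $\theta(p)$ be the supremum of $\dF\mu$ over the measures that are not good for $p$.

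\begin{cor}\label{threshold}
(a) For $1<p<2$,
$$\frac4{p'+2m(p)}\le\theta(p)\le2(p-1)\qquad\text{and}\qquad\theta(p)<\frac1{m(p)}.$$
In particular $\theta(p)<1$, and $\theta(p)\to1$ as $p\to2$.

(b) Let $q\ge4$ be an even integer and $p_0=q/(q-1)$. Then the supremum $\theta(p_0)$ is attained, and
$$\theta(p_0)=\frac2{q-1}=2(p_0-1),\qquad\text{whereas}\qquad\lim_{p\uparrow p_0}\theta(p)=\frac2q .$$

(c) With $q$ and $p_0$ as in (b), let $2/q\le\beta\le2/(q-1)$ and $1<p<2$. All measures with $\dF\mu\ge\beta$ are good for $p$ if and only if $p<p_0$.
\end{cor}

Thus raising the Fourier dimension from $1/2$ to $2/3$ does not enlarge the guaranteed range $p<4/3$ at all. The last theorem shows that at a jump the weak law and the strong law have different thresholds. It also provides stationary examples.

\begin{theorem}\label{weak}
Let $1<p<2$.

(a) Suppose that $p'$ is an even integer and $\dF\mu>2/p'$. Then, for every identically distributed sequence with finite $p$th moment,
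$$n^{-1/p}\int E|S_n(t)|\,d\mu(t)\to0 .$$

(b) There are a probability measure $\mu$ with $\dF\mu\ge4/(p'+2\lfloor p'/2\rfloor)$ and a stationary ergodic sequence with finite $p$th moment such that $n^{-1/p}S_n(t)$ is not tight under $\mu\times P$. Moreover, for $\mu$-almost every $t$, we have $\limsup_n n^{-1/p}|S_n(t)|=\infty$ $P$-a.s.
\end{theorem}

When $p'$ is even, the dimension in (b) is $2/p'$, so (a) is sharp. Otherwise it is the dimension in Theorem \ref{negative}.

The closest earlier work is in Fourier restriction theory. For a measure on the line with $|\widehat\mu(\xi)|=O(|\xi|^{-\beta/2})$ and no other hypothesis, the theorem of Mockenhaupt (2000) and Mitsis (2002) gives an $L^2(\mu)\to L^v$ extension estimate for $v>4/\beta$. This range is optimal by Fraser, Hambrook and Ryou (2025), who build on Hambrook and {\L}aba (2013). Refinements such as that of Carnovale, Fraser and de Orellana (2026) use further information on $\mu$. In our problem the range $v>4/\beta$ corresponds to the condition $\dF\mu>4(p-1)/p$. This is more restrictive than Theorem \ref{positive}(a), and no measure satisfies it when $p\ge4/3$. In the other direction, the test functions in the optimality results just cited live on sets of small $\mu$-measure, so they do not by themselves give failure almost everywhere.

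When $p'$ is even, Theorem \ref{negative} is not caused by the failure of a restriction estimate. By Lemma \ref{extension}(a) below, its measure satisfies $\int|\sum a_ke^{ikt}|\,d\mu\le C\|a\|_{\ell^p}$. The strong law fails because an identically distributed sequence can use one large value at many time scales, while that value is counted only once in $E|X_1|^p$.

\begin{remark}\label{domination}
Theorems \ref{positive} and \ref{weak}(a) remain valid if identical distribution is replaced by $P(|X_n|>x)\le P(|X_1|>x)$ for all $n$ and $x$. For $p=r=1$, the conclusions \eqref{BK} and \eqref{MZ} hold $\mu$-almost everywhere as soon as $\dF\mu>0$.
\end{remark}

\begin{remark}
We do not determine $\theta(p)$ when $p'$ is not an even integer. The smaller upper bound in Corollary \ref{threshold}(a) exceeds the lower bound by a factor of at most $1+1/(4m(p))$. Also, the sequences of Theorem \ref{negative} are not stationary. For even $p'$ we do not know whether a stationary sequence can violate \eqref{MZ} on a set of positive $\mu$-measure when $2/p'<\dF\mu\le2(p-1)$.
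\end{remark}

\section{Proofs}

The letter $C$ stands for positive constants whose values may vary, and $\lambda$ is Lebesgue measure on the circle, normalized to have mass one. For a finitely supported sequence $a$ we put $T_a(t)=\sum_na_ne^{int}$, and $T_A=\sum_{n\in A}e^{int}$ for a finite set $A$. The Fej\'er kernel is
$$\Phi_N(t)=\sum_{|h|<N}\Big(1-\frac{|h|}N\Big)e^{iht}\ge0 .$$
The letter $g$ always denotes a Borel function with $|g|\le1$. We say that $\mu$ has property $(E_v)$ if
$$\sup_g\sum_{n\in\Z}|\widehat{g\mu}(n)|^v<\infty .$$
Since $\int|T_a|\,d\mu=\sum a_n\widehat{g\mu}(n)$ for a suitable $g$, H\"older's inequality shows that $(E_v)$ implies
\begin{equation}\label{restriction}
\int|T_a|\,d\mu\le C\|a\|_{v'},\qquad v'=v/(v-1).
\end{equation}

We start with three preparatory lemmas. The first is the majorant principle of Hardy and Littlewood (1935), in local form.

\begin{lemma}\label{majorant}
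For all integers $m,R\ge1$ and $n_0$,
$$\sum_{|n-n_0|\le R}|\widehat{g\mu}(n)|^{2m}\le2\sum_{|n|<2R}|\widehat\mu(n)|^{2m}.$$
\end{lemma}

\begin{proof}
With $x=t_1+\dots+t_m-t_{m+1}-\dots-t_{2m}$,
$$\sum_{|h|<2R}\Big(1-\frac{|h|}{2R}\Big)|\widehat{g\mu}(n_0+h)|^{2m}=\int\Phi_{2R}(x)e^{in_0x}\prod_{j=1}^mg(t_j)\overline{g(t_{m+j})}\,d\mu^{\otimes2m}.$$
As $\Phi_{2R}\ge0$, the right side is largest for $g=1$ and $n_0=0$. The weights on the left are at least $1/2$ for $|h|\le R$.
\end{proof}

Part (b) of the next lemma combines Lemma \ref{majorant} with the $TT^*$ argument of Tomas (1975). Part (c) adapts the $\epsilon$-removal argument of Tao (1999).

\begin{lemma}\label{extension}
Suppose that $|\widehat\mu(n)|\le C_0|n|^{-\beta/2}$ for $n\ne0$, where $0<\beta\le1$. Let $m\ge1$ be an integer.

(a) If $m\beta>1$, then $(E_{2m})$ holds.

(b) $(E_v)$ holds for all $v>1+2/\beta$.

(c) For each $v>2m$ there is $\beta_0<1/m$, depending only on $m$ and $v$, such that $(E_v)$ holds if $\beta>\beta_0$.
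\end{lemma}

\begin{proof}
For (a), let $R\to\infty$ in Lemma \ref{majorant}. For (b) and (c), let $0<\delta\le1$, and let $A$ be a set of $M\ge1$ integers on which $|\widehat{g\mu}|>\delta$. Since $|\widehat{g\mu}|\le1$, a bound $M\le C\delta^{-v_0}$, uniform in $g$, $\delta$ and $A$, gives $(E_v)$ for all $v>v_0$.

(b) Let $l\ge1$ be the least integer with $(2l+1)\beta>2$. Then $2l\le1+2/\beta$, so we are done by (a) if $l\beta>1$. Otherwise, decreasing $\beta$ slightly if necessary, we may assume that $l\beta<1$ and $(2l+1)\beta>2$. By Lemma \ref{majorant}, for every $n_0$ and $R\ge1$,
$$|A\cap[n_0-R,n_0+R]|\le C\min\big(R,\ \delta^{-2l}R^{1-l\beta}\big).$$
For $n\in A$ choose $a_n$ of modulus one with $a_n\widehat{g\mu}(n)>0$, and put $a_n=0$ elsewhere. Then $\delta M\le\int|T_a|\,d\mu$. Applying the Cauchy--Schwarz inequality and grouping the pairs by the size of $|n-n'|$, we get
$$\delta^2M^2\le\sum_{n,n'\in A}|\widehat\mu(n-n')|\le CM\sum_{R=1,2,4,\dots}R^{-\beta/2}\min\big(R,\ \delta^{-2l}R^{1-l\beta}\big).$$
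The terms of the last series increase geometrically up to $R=\delta^{-2/\beta}$. After that they decrease geometrically, because $1-l\beta-\beta/2<0$. So the series is at most $C\delta^{1-2/\beta}$, and $M\le C\delta^{-1-2/\beta}$.

(c) The convolution power $(g\mu)^{*m}$ has a density of modulus at most one with respect to $\mu^{*m}$, and its Fourier coefficients are $\widehat{g\mu}(n)^m$. Hence $(E_{v/m})$ for $\mu^{*m}$ implies $(E_v)$ for $\mu$. It is therefore enough to treat $m=1$, and we may assume $1/2\le\beta<1$.

Fix an integer $J\ge2$. Let $R_0=\lceil C_1/\delta\rceil$, where $C_1\ge2$ and $C_1^3\ge32C_0$, and let $R_{i+1}=R_i^{16}$. Call the sets $[lR_i,(l+1)R_i)\cap\Z$, $l\in\Z$, intervals of generation $i$. These partitions are nested. For $n\in A$, let $M_i(n)$ be the number of points of $A$ in the interval of generation $i$ containing $n$. Since $1\le M_0(n)\le\dots\le M_J(n)\le M$, some $i<J$ satisfies $M_{i+1}(n)\le M^{1/J}M_i(n)$. Fix an $i$ which does so for at least $M/J$ points $n$, and put $R=R_i$.

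Every interval of generation $i+1$ containing such a point has a subinterval of generation $i$ which holds at least the fraction $M^{-1/J}$ of its points of $A$. Select one such subinterval from each. Then keep only those coming from even-numbered intervals, or only those coming from odd-numbered ones. We obtain intervals $I_1,\dots,I_W$ of length $R$, whose left endpoints $n_1,\dots,n_W$ are at least $R^{16}$ apart, such that
$$M':=\sum_{j=1}^W|A\cap I_j|\ge\frac{M^{1-1/J}}{2J},\qquad W\le M'.$$
Define
$$f_j(x)=\int\Phi_{2R}(x-y)e^{in_jy}g(y)\,d\mu(y),\qquad u_{jk}(x)=\int\Phi_{2R}(x-y)e^{i(n_j-n_k)y}\,d\mu(y).$$
All the $u_{jj}$ equal $u=\Phi_{2R}*\mu$. For $j\ne k$, expanding the kernel gives
$$|u_{jk}|\le2RC_0(R^{16}/2)^{-1/4}\le4C_0R^{-3}\le\delta^2/8 .$$
In any Hilbert space, $\sum_j|\langle g,e_j\rangle|^2\le\|g\|^2\max_j\sum_k|\langle e_j,e_k\rangle|$. Applied in $L^2(\Phi_{2R}(x-y)\,d\mu(y))$, this yields
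$$\sum_j|f_j(x)|^2\le u(x)\big(u(x)+W\delta^2/8\big).$$
We integrate in $x$. By Parseval's identity, $\int|f_j|^2d\lambda\ge\delta^2|A\cap I_j|/4$ and $\int u^2d\lambda\le CR^{1-\beta}$. Also $\int u\,d\lambda=1$. Thus $\delta^2M'\le CR^{1-\beta}$. Since $R\le R_0^{16^J}$,
$$M\le C\delta^{-v_0},\qquad v_0=\frac J{J-1}\big(2+16^J(1-\beta)\big).$$
Given $v>2$, we have $v_0<v$ if $J$ is chosen large and then $\beta$ is close enough to one.
\end{proof}

The third lemma takes the place of Carleson's theorem. Its first step is the factorization argument of Nikishin (1970). Its last step, as in Kova\v{c} (2019), uses this theorem of Christ and Kiselev (2001): if a linear operator $T:L^s\to L^\sigma$ is bounded, $1\le s<\sigma$, and the sets $Y_n$ increase, then $f\mapsto\sup_n|T(fI_{Y_n})|$ is also bounded from $L^s$ to $L^\sigma$.

\begin{lemma}\label{maximal}
Suppose that $(E_v)$ holds with $2\le v<\infty$, and let $1<s<v'$ and $\eta>0$. There are a Borel set $\Gamma$ with $\mu(\Gamma)\ge1-\eta$ and a constant $C$ such that, for all $n$ and $a_1,\dots,a_n$,
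$$\int_\Gamma\max_{1\le l\le n}\Big|\sum_{k=1}^la_ke^{ikt}\Big|^s\,d\mu(t)\le C\sum_{k=1}^n|a_k|^s .$$
\end{lemma}

\begin{proof}
Put $w=v'\le2$ and let $\Lambda>0$. Call a Borel set $B$ bad if there is a finitely supported $a$ with $|T_a|>1$ on $B$ and $\mu(B)>\Lambda\|a\|_w^w$. Take a maximal disjoint family of bad sets $B_j$, with corresponding sequences $a^{(j)}$. It is countable. Let $\Gamma$ be the complement of its union. By maximality and homogeneity,
\begin{equation}\label{weaktype}
\mu(\Gamma\cap\{|T_a|>x\})\le\Lambda x^{-w}\|a\|_w^w\qquad(x>0).
\end{equation}
For a finite subfamily and independent random signs $\varepsilon_j$, Jensen's inequality gives $E|\sum\varepsilon_jT_{a^{(j)}}(t)|>1$ on $\bigcup B_j$. By \eqref{restriction}, and since $w\le2$,
$$\mu\Big(\bigcup B_j\Big)\le CE\Big\|\sum\varepsilon_ja^{(j)}\Big\|_w\le C\Big(\sum\|a^{(j)}\|_w^w\Big)^{1/w}\le C\Lambda^{-1/w}.$$
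So $\mu(\Gamma)\ge1-\eta$ for large $\Lambda$.

Now apply the Marcinkiewicz interpolation theorem to \eqref{weaktype} and the bound $\|T_a\|_\infty\le\|a\|_1$. Writing $1/s=1-\vartheta+\vartheta/w$ and $1/\sigma=\vartheta/w$, we find that $a\mapsto T_a$ is bounded from $\ell^s$ to $L^\sigma(\mu|_\Gamma)$, where $\sigma>s$. The Christ--Kiselev theorem and H\"older's inequality finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{positive}}

\begin{proof}
In both cases $\mu$ has property $(E_v)$ for some $v\in[2,p')$. In case (a) this follows from Lemma \ref{extension}(b), since $\beta>2(p-1)$ means $1+2/\beta<p'$. In case (b), fix $v\in(2m(p),p')$ and use Lemma \ref{extension}(c).

Choose $s\in(p,v')$ and a set $\Gamma$ as in Lemma \ref{maximal}. As in Zhang (2016), we truncate $X_1,\dots,X_n$ at the level $n^{1/r}$. Markov's inequality, Fubini's theorem and Lemma \ref{maximal} give
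\begin{align}
\int_\Gamma P\Big(\max_{k\le n}|S_k(t)|>\epsilon n^{1/r}\Big)d\mu
&\le\sum_{k=1}^n\Big(P(|X_k|>n^{1/r})+Cn^{-s/r}E\big[|X_k|^sI\{|X_k|\le n^{1/r}\}\big]\Big)\notag\\
&\le C\sum_{k=1}^nE\min\big(1,|X_k|^sn^{-s/r}\big).\label{truncation}
\end{align}
Since $s>p$, splitting the sum at $n=x^r$ shows that
$$\sum_{n=1}^\infty n^{p/r-1}\min\big(1,x^sn^{-s/r}\big)\le Cx^p\qquad(x\ge0).$$
Hence the integral over $\Gamma$ of the series in \eqref{BK} is at most $CE|X_1|^p$. Letting $\eta$ and $\epsilon$ tend to zero along sequences proves \eqref{BK} for $\mu$-almost every $t$.

For $r=p$, summing over dyadic blocks turns \eqref{BK} into
$$\sum_NP\Big(\max_{k\le2^N}|S_k(t)|>\epsilon2^{(N+1)/p}\Big)<\infty .$$
The Borel--Cantelli lemma gives \eqref{MZ}.
\end{proof}

\subsection{Proof of Theorem \ref{negative}}

We first work at a single scale. The construction uses the cone $\{u(1,x,\dots,x^{2m})\}$ over a finite field, and the polynomials that are perfect squares. For $m=1$ this pair is the finite field example of Mockenhaupt and Tao (2004, Proposition 7.1). We need it for all $m$, on the circle, and without any logarithmic loss.

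\begin{lemma}\label{cone}
Let $m\ge1$ and $d=2m+1$. There is $c_1=c_1(m)\in(0,1)$ with the following property. Let $Q>2m$ be a prime and $D$ an integer with $Q^{(m+1)/d}\le D\le Q$. Then there are a trigonometric polynomial $F\ge0$ and a finite set $A$ of nonnegative integers such that:

(i) $F$ has degree at most $(2D)^d$ and constant term $1$, and its other coefficients have modulus at most $2m/Q$;

(ii) $|A|\ge c_1D^dQ^{-m}$;

(iii) the open set $U=\{|T_A|>c_1|A|Q^{-1/2}\}$ satisfies $\int_UF\,d\lambda\ge c_1$.
\end{lemma}

\begin{proof}
For $h=(h_0,\dots,h_{2m})\in\Z^d$ with all $|h_j|<D$, put
$$n(h)=\sum_jh_j(2D)^j,\qquad w(h)=\prod_j\Big(1-\frac{|h_j|}D\Big),\qquad h(x)=\sum_jh_jx^j\in\F_Q[x].$$
The map $h\mapsto n(h)$ is injective and $|n(h)|<(2D)^d$. Since $D\le Q$, the polynomial $h(x)$ is nonzero when $h\ne0$. Let $\psi(y)=e^{2\pi iy/Q}$ for $y\in\F_Q$. For $u\in\F_Q\setminus\{0\}$ and $x\in\F_Q$ define
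$$F_{u,x}(t)=\prod_{j=0}^{2m}\Phi_D\Big((2D)^jt+\frac{2\pi ux^j}Q\Big)=\sum_hw(h)\,\psi(uh(x))\,e^{in(h)t}\ \ge0,$$
and let $F$ be the average of $F_{u,x}$ over $u$ and $x$. If $h\ne0$ and $h(x)$ has $z\le2m$ roots in $\F_Q$, the average of $\psi(uh(x))$ is
$$\frac zQ-\Big(1-\frac zQ\Big)\frac1{Q-1}=\frac{z-1}{Q-1}.$$
This has modulus at most $2m/Q$, which proves (i).

Let $V$ be the set of squares $f^2$ of nonzero polynomials $f\in\F_Q[x]$ of degree at most $m$. Then $|V|=(Q^{m+1}-1)/2\ge Q^{m+1}/4$. Let $H=\{h:0\le h_j\le D/2\text{ for all }j\}$. Then $|H|\ge(D/2)^d$, and $w\ge2^{-d}$ on $H$. Averaging over the $Q^d$ polynomials of degree at most $2m$, we find one, say $y$, for which $H'=\{h\in H:h+y\in V\}$ satisfies
$$|H'|\ge|H||V|Q^{-d}\ge2^{-d-2}D^dQ^{-m}.$$
Put $A=\{n(h):h\in H'\}$. This gives (ii), and also $|A|\ge2^{-d-2}Q$.

Let $\chi$ be the Legendre symbol modulo $Q$. The Gauss sum $\tau=\sum_{u\ne0}\chi(u)\psi(u)$ has modulus $Q^{1/2}$. Let $G$ be the average of $\chi(u)\psi(uy(x))F_{u,x}$ over $u$ and $x$, so that $|G|\le F$. Take $h\in H'$ and write $h+y=f^2$. The sum $\sum_{u\neq0}\chi(u)\psi(uf(x)^2)$ equals $\tau$ if $f(x)\ne0$, and $0$ otherwise. So the coefficient of $e^{in(h)t}$ in $G$ is
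$$w(h)\,\tau\,\frac{Q-z}{Q(Q-1)},$$
where $z\le m<Q/2$ is the number of roots of $f$. These numbers all have the same argument, and their moduli are at least $2^{-d-1}Q^{-1/2}$. Therefore
$$\int|T_A|F\,d\lambda\ge\Big|\int\overline{T_A}\,G\,d\lambda\Big|\ge2^{-d-1}|A|Q^{-1/2}.$$
On the other hand, by (i),
$$\int|T_A|^2F\,d\lambda\le|A|+2m|A|^2Q^{-1}\le(2^{d+2}+2m)|A|^2Q^{-1}.$$
The Paley--Zygmund inequality for the probability measure $F\,d\lambda$ gives (iii).
\end{proof}

We now combine these polynomials in a generalized Riesz product with rapidly growing scales, in the manner of Kaufman (1981).

\begin{lemma}\label{measure}
Let $1<p<2$, and let $m\ge1$ be an integer with $p'\le2m+2$. Let $\omega_j=1$ for all $j$. If $p'<2m+2$, the choice $\omega_j=4^j$ is also allowed. There are a probability measure $\mu$ with $\dF\mu\ge4/(p'+2m)$, a constant $c>0$, and finite sets $A_j$ of nonnegative integers with the following properties. The cardinalities $K_j=|A_j|$ satisfy $K_{j+1}\ge36K_j$, and the sets
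$$G_j=\{t:|T_{A_j}(t)|>c\,\omega_jK_j^{1/p}\}$$
satisfy $\mu(G_j)\ge c$ and
\begin{equation}\label{often}
\sum_{j=1}^\infty\frac1jI_{G_j}(t)=\infty\quad\text{for $\mu$-almost every }t .
\end{equation}
\end{lemma}

\begin{proof}
Let $d=2m+1$, $\gamma=m+p'/2$ and $L_1=1$. Suppose that the integer $L_j$ has been chosen. Take a large prime $Q_j$ with
\begin{equation}\label{Qlarge}
Q_j^{1/j}\ge2\cdot4^dL_j\omega_j^{p'},
\end{equation}
and put $D_j=\lceil(\omega_j^{p'}Q_j^\gamma)^{1/d}\rceil$. We have $m+1<\gamma\le d$, and $\gamma<d$ when $\omega_j=4^j$. So Lemma \ref{cone} applies once $Q_j$ is large. It gives $F_j$, a set $A_j'$ and an open set $U_j$. Put $A_j=\{L_jn:n\in A_j'\}$. By (ii),
$$K_j\ge c_1\omega_j^{p'}Q_j^{p'/2}.$$
Hence we can ensure that $K_j\ge36K_{j-1}$ for $j\ge2$. Moreover, whenever $L_jt\in U_j$,
$$|T_{A_j}(t)|>c_1K_j^{1/p}\,K_j^{1/p'}Q_j^{-1/2}\ge c_1^2\,\omega_jK_j^{1/p}.$$
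We take $c=c_1^2/2$, so that $L_jt\in U_j$ implies $t\in G_j$.

By (iii) there is a continuous function, lying between $0$ and $I_{U_j}$, whose integral against $F_j\,d\lambda$ is at least $3c_1/4$. Approximating it uniformly from below, within $c_1/4$, we obtain a real trigonometric polynomial $\phi_j$ with
$$-1\le\phi_j\le I_{U_j},\qquad b_j:=\int\phi_jF_j\,d\lambda\ge c_1/2 .$$
Let $\Delta_j=\deg F_j+\deg\phi_j$, and choose an integer $L_{j+1}>L_j+2\sum_{i\le j}L_i\Delta_i$. This completes the induction.

The finite sums $\sum h_iL_i$ with $|h_i|\le\Delta_i$ are all distinct. Consequently, for trigonometric polynomials $W_i$ of degree at most $\Delta_i$,
\begin{equation}\label{product}
\int\prod_{i\le j}W_i(L_it)\,d\lambda=\prod_{i\le j}\int W_i\,d\lambda .
\end{equation}
In particular the measures $\prod_{i\le j}F_i(L_it)\,d\lambda$ are probability measures. Each of their Fourier coefficients is eventually constant in $j$, so they converge weakly to a probability measure $\mu$.

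Suppose that $n\ne0$ and $\widehat\mu(n)\ne0$. Then $n=\sum_{i\le j}h_iL_i$ with $|h_i|\le\deg F_i$ and $h_j\ne0$, and $|\widehat\mu(n)|$ is the product of the moduli of the corresponding coefficients of the $F_i$. By (i) and \eqref{Qlarge},
$$|\widehat\mu(n)|\le2m/Q_j,\qquad|n|\le2L_j(2D_j)^d\le Q_j^{\gamma+1/j}.$$
Only finitely many $n$ correspond to each $j$. Hence $\dF\mu\ge2/\gamma=4/(p'+2m)$.

Finally let $Y_j(t)=\phi_j(L_jt)$, so that $-1\le Y_j\le I_{G_j}$. By \eqref{product}, under $\mu$ the $Y_j$ are uncorrelated and have means $b_j$. Thus $\mu(G_j)\ge b_j\ge c$. The series $\sum(Y_j-b_j)/j$ converges in $L^2(\mu)$, so a subsequence of its partial sums converges $\mu$-almost everywhere. Since $\sum b_j/j=\infty$, this proves \eqref{often}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
Apply Lemma \ref{measure} with $m=m(p)$ and $\omega_j=1$, and fix $r\in[1,p]$. For $j\ge1$, let $s=s(j)$ be the integer with $2^{s-1}\le j<2^s$. All indices $j$ with the same $s$ will share one amplitude $M_s$. Put
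$$x_j=\big(M_sK_j^{1/p}/s\big)^r,\qquad n_j=\lceil x_j\rceil,\qquad\alpha_s=2^{1-s}s^pM_s^{-p}.$$
Choose $M_1<M_2<\cdots$ successively, so large that
$$\alpha_s\le2^{-s},\qquad x_j\ge1+\max A_j,\qquad n_{j+1}\ge3n_j .$$
When $s(j+1)=s(j)$, the last condition is automatic, since $x_{j+1}/x_j\ge36^{r/p}\ge6$. The blocks $(n_j,3n_j]$ are disjoint.

Let $\nu_s$ be the uniform distribution on $\{-M_s,M_s\}$, and let $\nu$ be the probability measure that agrees with $\sum_s\alpha_s\nu_s$ away from $0$. Its $p$th absolute moment is $\sum_s2^{1-s}s^p<\infty$.

We construct a sequence with marginal law $\nu$. All the random choices that follow are independent. Declare block $j$ active with probability
$$\pi_j=j^{-1}n_j^{1-p/r}\le1 .$$
Choose a uniform integer $\sigma_j\in(n_j,2n_j]$ and a uniform sign $\varepsilon_j$. If block $j$ is active, mark the sites of $\sigma_j+A_j$, which lie in that block, and put $X_k=\varepsilon_jM_s$ at each of them. The probability $\rho_k$ that a given site $k$ of block $j$ is marked satisfies
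$$\rho_k\le\pi_jK_j/n_j=j^{-1}K_jn_j^{-p/r}\le\alpha_s .$$
At an unmarked site $k$ of block $j$, let $X_k$ be an independent sample from the probability measure $(\nu-\rho_k\nu_s)/(1-\rho_k)$. Outside the blocks, use independent samples from $\nu$. Then every $X_k$ has law $\nu$.

Fix $t$ satisfying \eqref{often}, and let $j$ be such that $t\in G_j$. If block $j$ is active, then
$$S_{3n_j}(t)-S_{n_j}(t)=\varepsilon_jM_se^{i\sigma_jt}T_{A_j}(t)+Z,$$
where $Z$ does not involve $\varepsilon_j$. For at least one of the two signs, the modulus of this sum is at least
$$M_s|T_{A_j}(t)|>cM_sK_j^{1/p}\ge\tfrac c2\,s\,n_j^{1/r}.$$
So the event $B_j=\{|S_{3n_j}(t)-S_{n_j}(t)|>\frac c2s(j)n_j^{1/r}\}$ has probability at least $\pi_j/2$. On $B_j$,
\begin{equation}\label{large}
\max_{k\le n}|S_k(t)|>\frac c{24}\,s(j)\,n^{1/r}\qquad\text{for }3n_j\le n<6n_j .
\end{equation}
Given $\epsilon>0$, we have $cs(j)/24>\epsilon$ for large $j$. The indices $3n_j\le n<6n_j$ then contribute at least
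$$\frac12n_j^{p/r-1}\cdot\frac{\pi_j}2=\frac1{4j}$$
to the series in \eqref{BK}. These ranges of $n$ are disjoint, so the series diverges by \eqref{often}.

If $r=p$, then $\pi_j=1/j$. The events $B_j$ are independent, and their probabilities have infinite sum over $\{j:t\in G_j\}$. Almost surely infinitely many of them occur. Since $s(j)\to\infty$, \eqref{large} gives $\limsup_nn^{-1/p}|S_n(t)|=\infty$.
\end{proof}

\subsection{Proof of Corollary \ref{threshold}}

\begin{proof}
Part (a) follows directly from Theorems \ref{positive} and \ref{negative}.

For $p=p_0$ we have $p'=q$ and $2m(p)=q-2$. The lower bound in (a) is then $2/(q-1)=2(p_0-1)$, which is also the upper bound, and the measure of Theorem \ref{negative} attains it. For $p$ slightly smaller than $p_0$ we have $2m(p)=q$, so $4/(p'+q)\le\theta(p)<2/q$. This proves (b).

If $p<p_0$, then $\theta(p)<1/m(p)\le2/q\le\beta$. If $p\ge p_0$, then $p'+2m(p)\le2q-2$, so the measure of Theorem \ref{negative} has Fourier dimension at least $2/(q-1)\ge\beta$. This proves (c).
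\end{proof}

\subsection{Proof of Theorem \ref{weak}}

\begin{proof}
(a) Choose $\beta$ with $2/p'<\beta<\dF\mu$. By Lemma \ref{extension}(a), property $(E_{p'})$ holds, and so $\int|T_a|\,d\mu\le C\|a\|_p$. If $a$ is supported in $[1,n]$ and $|a_k|\le L$, then the Cauchy--Schwarz inequality and Lemma \ref{majorant} with $m=1$ give
$$\int|T_a|\,d\mu\le L\sup_g\sum_{k=1}^n|\widehat{g\mu}(k)|\le CLn^{1-\beta/2}.$$
Split each $X_k$ at the level $L$. The two bounds and Jensen's inequality yield
\begin{equation}\label{split}
\int E|S_n(t)|\,d\mu\le CLn^{1-\beta/2}+C\Big(\sum_{k=1}^nE\big[|X_k|^pI\{|X_k|>L\}\big]\Big)^{1/p}.
\end{equation}
Since $1-\beta/2<1/p$, it remains to divide by $n^{1/p}$ and let first $n$ and then $L$ tend to infinity.

(b) Take $m=\lfloor p'/2\rfloor$, so that $p'<2m+2$, and apply Lemma \ref{measure} with $\omega_j=4^j$. Put
$$n_j=j+1+\max A_j,\qquad M_j=2^{-j}(n_j/K_j)^{1/p}.$$
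Let $\xi_{j,l}$, for $j\ge1$ and $l\in\Z$, be independent, equal to each of $\pm1$ with probability $1/(2n_j)$ and to $0$ otherwise. Define
$$X_k=\sum_{j=1}^\infty M_j\sum_{n\in A_j}\xi_{j,k-n}.$$
The inner sum is integer valued and has second moment $K_j/n_j$, so its $p$th absolute moment is at most $K_j/n_j$. Hence the $j$th term has $L^p$ norm at most $2^{-j}$, and the series converges almost surely and in $L^p$. The sequence $(X_k)$ is a shift-equivariant function of the i.i.d.\ vectors $(\xi_{j,l})_{j\ge1}$, $l\in\Z$, so it is stationary and ergodic.

Since $l+A_j\subset[1,2n_j]$ for $1\le l\le n_j$, we can write
$$S_{2n_j}(t)=M_jT_{A_j}(t)\sum_{l=1}^{n_j}\xi_{j,l}e^{ilt}+Z,$$
with $Z$ independent of $\xi_{j,1},\dots,\xi_{j,n_j}$. With probability $(1-1/n_j)^{n_j-1}\ge1/e$, exactly one of these variables is nonzero, and its sign is uniform. Therefore
\begin{equation}\label{nottight}
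P\big(|S_{2n_j}(t)|>c\,2^jn_j^{1/p}\big)\ge\frac1{2e}\qquad\text{for }t\in G_j .
\end{equation}
As $\mu(G_j)\ge c$, the sequence $n^{-1/p}S_n(t)$ is not tight under $\mu\times P$.

By \eqref{often}, $\mu$-almost every $t$ belongs to infinitely many $G_j$. For such $t$, \eqref{nottight} and Fatou's lemma show that the event $\{\limsup_nn^{-1/p}|S_n(t)|=\infty\}$ has probability at least $1/(2e)$. The shift replaces $|S_n(t)|$ by $|S_{n+1}(t)-e^{it}X_1|$, so this event is invariant. By ergodicity it has probability one.
\end{proof}

\section{Appendix: Details about Remark \ref{domination}}

The law of $X_k$ enters the proofs of Theorems \ref{positive} and \ref{weak}(a) only through the right sides of \eqref{truncation} and \eqref{split}. Both involve expectations of nondecreasing functions of $|X_k|$. Under the domination hypothesis, each of these is at most the corresponding expectation for $X_1$, and the proofs are unchanged.

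If $\dF\mu>0$, Lemma \ref{extension}(b) gives $(E_v)$ for some finite $v\ge2$. Choose $s\in(1,v')$. The proof of Theorem \ref{positive} then applies with $p=r=1$.

\section*{References}

{\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Baum, L. E. and Katz, M. (1965). Convergence rates in the law of large numbers. \emph{Trans. Amer. Math. Soc.} 120, 108--123.

Carnovale, M., Fraser, J. M. and de Orellana, A. E. (2026). Fourier restriction estimates based on $L^q$-dimensions: beyond Stein--Tomas. arXiv:2606.07143.

Christ, M. and Kiselev, A. (2001). Maximal functions associated to filtrations. \emph{J. Funct. Anal.} 179, 409--425.

Cuny, C., Merlev\`ede, F. and Peligrad, M. (2013). Law of the iterated logarithm for the periodogram. \emph{Stochastic Process. Appl.} 123, 4065--4089.

Fraser, R., Hambrook, K. and Ryou, D. (2025). Sharpness of the Mockenhaupt--Mitsis--Bak--Seeger Fourier restriction theorem in all dimensions. arXiv:2505.19526.

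Hambrook, K. and {\L}aba, I. (2013). On the sharpness of Mockenhaupt's restriction theorem. \emph{Geom. Funct. Anal.} 23, 1262--1277.

Hardy, G. H. and Littlewood, J. E. (1935). Notes on the theory of series (XIX): a problem concerning majorants of Fourier series. \emph{Quart. J. Math.} 6, 304--315.

Kaufman, R. (1981). On the theorem of Jarn\'{\i}k and Besicovitch. \emph{Acta Arith.} 39, 265--267.

Kova\v{c}, V. (2019). Fourier restriction implies maximal and variational Fourier restriction. \emph{J. Funct. Anal.} 277, 3355--3372.

Mitsis, T. (2002). A Stein--Tomas restriction theorem for general measures. \emph{Publ. Math. Debrecen} 60, 89--99.

Mockenhaupt, G. (2000). Salem sets and restriction properties of Fourier transforms. \emph{Geom. Funct. Anal.} 10, 1579--1587.

Mockenhaupt, G. and Tao, T. (2004). Restriction and Kakeya phenomena for finite fields. \emph{Duke Math. J.} 121, 35--74. Numbering as in arXiv:math/0204234.

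Nikishin, E. M. (1970). Resonance theorems and superlinear operators. \emph{Russian Math. Surveys} 25(6), 125--187.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. \emph{Ann. Probab.} 38, 2009--2022.

Tao, T. (1999). The Bochner--Riesz conjecture implies the restriction conjecture. \emph{Duke Math. J.} 96, 363--375.

Tomas, P. A. (1975). A restriction theorem for the Fourier transform. \emph{Bull. Amer. Math. Soc.} 81, 477--478.

Zhang, N. (2016). On the law of large numbers for discrete Fourier transform. arXiv:1602.07268.
\par}

\end{document}
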